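\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\prob{{\mathbb P}}
\def\pe{\prob_{\rm err}}
\def\rt{\text{\o}}
\def\ind{{\mathbb I}}
\def\eps{\epsilon}
\def\cX{\mathcal X}
\def\cM{\mathcal M}
\def\cI{\mathcal I}
\def\cU{\mathcal U}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cE{\mathcal E}

\title{What node-oblivious rules can learn on regular trees, and how fast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent signals from a finite set, with an unknown law $p$ of full support, are observed at the $n$ leaves of a regular tree. Every relay applies the same finite-alphabet rule, which depends neither on its level nor on the depth of the tree. We determine which pairs of composite hypotheses on $p$ such `node-oblivious' rules can tell apart. If the leaves may randomize, these are all the pairs for which a centralized observer has a pointwise consistent test.

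The restriction shows up in the speed. For any such pair, any $\rho<1$ and any $D$, one rule has error at most $\exp\{-n^\rho\}$ at each $p$ that is not a limit of the opposite hypothesis, and at most $\exp\{-(\log n)^D\}$ at each $p$ that is. At points of the second kind, every consistent node-oblivious rule with $m$ letters has error at least $\exp\{-O((\log n)^m)\}$, and this power of $\log n$ has the right order for large $m$. Level-dependent rules escape the bound. Fully deterministic rules learn exactly the pairs that have a computable consistent test, and whether a given rule learns is undecidable. All error bounds are asymptotic in $n$ and pointwise in $p$.
\end{abstract}

\section{Introduction}

Take a tree with root $\rt$, branching factor $k\ge2$ and depth $t$. Its $n=k^t$ leaves receive independent signals, drawn from a distribution $p$ of full support on a finite set $\cX$. Messages from an alphabet of $m$ letters travel towards the root, which makes a binary decision. Kanoria and Montanari \cite{KM} call such a scheme \emph{node-oblivious} if all leaves use one rule and all relays use another. For two known signal distributions, they show that the error of an irreducible node-oblivious scheme cannot decay exponentially in $n$. For sufficiently accurate binary signals, they construct a scheme with error $\exp\{-n^{1-O(1/m)}\}$.

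Nodes that do not know their place in the network may well not know the signal distribution either. Suppose we are told only that $p$ lies in one of two sets $\Theta_0$ and $\Theta_1$.

\begin{quote}
\emph{For which $\Theta_0,\Theta_1$ can a node-oblivious scheme, fixed once for all depths, find the true hypothesis, and how fast can its error vanish?}
\end{quote}

Two other networks suggest opposite answers. On a star, where the root sees every signal, a consistent test exists whenever $\Theta_0$ and $\Theta_1$ lie in disjoint $F_\sigma$ sets, as shown by Dembo and Peres \cite{DP}. One can test a fair coin against all biased coins, or all rational biases against any countable set of irrational ones. Such tests estimate $p$ ever more precisely, with thresholds that change with $n$.

On a line, a node-oblivious scheme is a finite automaton, and Hellman and Cover \cite{HC} proved that it cannot even learn which of two full-support distributions holds. Finite memory does become powerful if the rule may change along the line \cite{Cover,HiC}. That requires each node to know its position.

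On regular trees, later work on error rates has kept to simple hypotheses \cite{Zhang}. The closest results we know for composite hypotheses come from the amplification of Boolean formulas \cite{MS,Valiant}. In particular, Papadimitriou, Petti and Vempala \cite{PPV} show that iterating a random choice between two small formulas separates $\{p(1)<\theta\}$ from $\{p(1)>\theta\}$, for any $\theta\in(0,1)$, with error doubly exponentially small in the depth.

We answer the question for arbitrary hypotheses. Call $p\in\Theta_s$ a \emph{contact point} if it is a limit of points of $\Theta_{1-s}$. Each bound below holds for fixed $p$ and all large $n$.
\begin{enumerate}
\item With randomized leaves, node-oblivious schemes learn every pair that can be tested on a star. Away from contact points the error can be made $\exp\{-n^\rho\}$, for any $\rho<1$. If there are no contact points and $m$ is large, we obtain $\rho=1-O(1/m)$. This is the order in $m$ reached in \cite{KM} for accurate binary signals.

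\item At a contact point of such a pair, the best error of a consistent node-oblivious scheme with $m$ letters is, for large $m$,
\begin{equation}\label{eq:intro}
\exp\big\{-(\log n)^{\Theta(m)}\big\}.
\end{equation}
The lower bound needs no irreducibility condition. Nodes that know their level and the depth achieve $\exp\{-n^{1-O(1/m)}\}$ at the same point. For instance, this gap occurs at the fair coin when $p(1)\le1/2$ is tested against $p(1)>1/2$.

\item With no randomization at all, the pairs that can be learned are exactly those with a computable consistent test. Consequently a finite deterministic rule can have an uncomputable threshold, and it is undecidable whether a given rule learns two simple hypotheses.
\end{enumerate}

The constructions use the fact that a node with two children holds two independent samples of the message law one level down. The \emph{law} of a message can therefore serve as a memory of unbounded precision, and even as a clock. Computing with laws is familiar from large-population protocols \cite{HH}. Storing a program in a real number is an idea from analog computation \cite{SS,BP}. Turing completeness and noncomputability are known for other polynomial dynamics on compact spaces \cite{CMP,Hirota}. Here the dynamics must come from a finite sampling rule, must read an unknown $p$ to ever higher precision, and must converge at a prescribed speed. The lower bound comes from a gap in the possible decay rates: a letter that becomes much rarer than \eqref{eq:intro} at $p$ dies out at all nearby distributions as well.

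Several questions remain. We do not know the constant in the exponent of \eqref{eq:intro}, and we prove no converse away from contact points. The depth at which our bounds take effect is enormous, and it would be useful to know when it can be made moderate. Finally, our messages carry a cyclic counter, so the schemes are not irreducible in the sense of \cite{KM}. We do not know which pairs irreducible schemes can learn.

Section \ref{sec:model} fixes the model. The schemes are in Section \ref{sec:schemes}, the lower bound in Section \ref{sec:lower}, and the deterministic case in Section \ref{sec:det}.

\section{Model Definition}\label{sec:model}

Fix $k\ge2$ and a finite set $\cX$ with $|\cX|\ge2$. Let $\Delta$ be the set of distributions on $\cX$ with full support, equipped with the Euclidean distance. The leaves are at level $0$ and the root is at level $t$. Under $\prob_p$ the $n=k^t$ signals are i.i.d.\ with law $p\in\Delta$.

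A \emph{rule vector} on an alphabet $\cM$ of size $m$ consists of a relay rule $f:\cM^k\to\cM$, a leaf rule $g:\cX\to\cM$, and a root rule $h:\cM^k\to\{0,1\}$, whose output is $\sigma_\rt$. The rules may be randomized, independently at each node. They may not depend on the node or on $t$. Thus all rule vectors in this paper are node-oblivious.

The hypotheses are disjoint nonempty sets $\Theta_0,\Theta_1\subset\Delta$. For $p\in\Theta_s$, write $\pe(p,t)=\prob_p(\sigma_\rt\ne s)$.

\begin{definition}
A rule vector \emph{learns} the pair $(\Theta_0,\Theta_1)$ if $\pe(p,t)\to0$ for every $p\in\Theta_0\cup\Theta_1$. The pair is \emph{centrally testable} if it has a \emph{consistent test}, that is, a sequence of maps $\psi_j:\cX^{n_j}\to\{0,1\}$ with $\prob_p(\psi_j=s)\to1$ for $s=0,1$ and all $p\in\Theta_s$. A \emph{contact point} is a point of $\Theta_s\cap\overline{\Theta_{1-s}}$ for some $s$.
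\end{definition}

A pair that is learned is centrally testable. Indeed, an observer of the signals can output the more likely value of $\sigma_\rt$, which at most doubles the error.

\section{Schemes for composite hypotheses}\label{sec:schemes}

\begin{theorem}\label{thm:main}
There is $m_0=m_0(|\cX|)$ such that the following holds for every $k\ge2$ and every centrally testable pair.
\begin{enumerate}
\item[(a)] For each $m\ge m_0$, some rule vector on $m$ letters satisfies, for all $p\in\Theta_0\cup\Theta_1$,
\[
\pe(p,t)\le\exp\big\{-(\log n)^{m/m_0}\big\}.
\]
\item[(b)] If there are no contact points, then for each $m\ge m_0$ some rule vector on $m$ letters satisfies, for all $p\in\Theta_0\cup\Theta_1$,
\[
\pe(p,t)\le\exp\big\{-n^{1-m_0/m}\big\}.
\]
\item[(c)] For each $D<\infty$ and $\rho<1$, some rule vector has error at most $\exp\{-(\log n)^D\}$ at contact points and at most $\exp\{-n^\rho\}$ at all other points of $\Theta_0\cup\Theta_1$.
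\end{enumerate}
Each bound holds once $t$ exceeds a value that depends on $p$ and on the rule vector. In each part $f$ and $h$ are deterministic, and only the randomized leaf rule $g$ depends on the hypotheses.
\end{theorem}

\subsection{Programs}

A \emph{register} is a finite set together with a probability law on it. An \emph{assignment} $R\leftarrow\phi(R_1,\dots,R_l)$ replaces the law of its target $R$ by the law of $\phi$ evaluated at independent samples of $R_1,\dots,R_l$. \emph{Repeated symbols denote independent samples.} For example, if $B$ is a fair bit, then $BBB$ equals $1$ with probability $1/8$.

A \emph{program} consists of finitely many registers with initial laws, a finite list of assignments executed once, and a finite list, the \emph{cycle}, repeated forever. One register $X$ has law $p$ and is never changed. The other initial laws do not depend on $p$. An assignment is \emph{simple} if it uses at most two samples of its target and at most one of each other register. Any assignment can be turned into simple ones by first copying its arguments into scratch registers.

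\begin{lemma}\label{lem:compile}
For a program of simple assignments there are rules $f,g$ such that the message at level $\tau$ consists of a line number and one independent sample of each register, as it stands after $\tau$ assignments. The rule $f$ is deterministic and does not depend on the initial laws. The rule $g$ is deterministic if all initial laws except that of $X$ are point masses.
\end{lemma}

\begin{proof}
A leaf uses its signal for $X$ and samples the other registers independently. A relay reads the line number from its first child and advances it. It copies from that child all registers except the target of the line. It computes the target from the first child's target and the second child's registers. These inputs are independent of one another and of the copied registers, so the claim follows by induction.
\end{proof}

\begin{definition}
Let $\varphi_j:\cX^{n_j}\to\{-1,0,1\}$, $j\ge1$, be a sequence of statistics. A program \emph{tracks} $(\varphi_j)$ with tolerance $\eps$ if it has an output $O\in\{-1,0,1\}$, which is a register or a coordinate of one, such that for every $p\in\Delta$:
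\begin{enumerate}
\item[(T1)] if $\prob_p(\varphi_j=y)\to1$, then $\prob_p(O=y)\to1$ as the program runs;
\item[(T2)] at all times, $\prob_p(O=y)\le\eps+2\sup_j\prob_p(\varphi_j=y)$ for $y=\pm1$.
\end{enumerate}
\end{definition}

The main step towards Theorem \ref{thm:main} is that one list of assignments can track anything.

\begin{lemma}\label{lem:track}
There are registers and assignments, depending only on $\cX$, such that every sequence $(\varphi_j)$ is tracked, with any tolerance $\eps>0$, for a suitable choice of the initial laws.
\end{lemma}

We prove this in Section \ref{sec:track}, after deducing the theorem.

\subsection{Two amplifiers}

Both amplifiers are variants of the rounded average of \cite{KM}. The first can recover from any finite period of wrong input. Given a bit $G$ computed from one register and an integer $D\ge1$, put $L=2D-1$ and fix $x^*\in\cX$. Add a register $\Sigma\in\{0,\dots,L\}$, initialized by $\Sigma\leftarrow L\,\ind(X=x^*)$ and updated once per cycle by the simple assignment
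\begin{equation}\label{eq:slow}
\Sigma\leftarrow\lfloor(\Sigma+\Sigma+G)/2\rfloor .
\end{equation}

\begin{lemma}\label{lem:slow}
If $\prob_p(G=s)\to1$, then there is $c>0$ such that $\prob_p\big(\ind(\Sigma\ge D)\ne s\big)\le\exp\{-c\tau^D\}$ at all large levels $\tau$.
\end{lemma}

\begin{proof}
Both $0$ and $L$ have positive probability at all times, and \eqref{eq:slow} is invariant under $(\Sigma,G)\mapsto(L-\Sigma,1-G)$. So we may take $s=0$ and consider only cycles in which $y=\prob(G=1)\le1/4$. Primes denote values after the update.

Let $\pi$ be the probability that two samples of $\Sigma$ have an odd sum. The new value is their average, plus $G-1/2$ if the sum is odd. Hence
\[
\mathbb E\Sigma'\le\mathbb E\Sigma-\pi/4,\qquad
\sqrt{\operatorname{Var}\Sigma'}\le\sqrt{\operatorname{Var}\Sigma/2}+\sqrt\pi/2 .
\]
So the mean converges, $\pi\to0$, and the law tends to a point mass at some $j$. If $j\ge1$, then $w=\prob(\Sigma<j)$ is positive and tends to $0$. But eventually $w'\ge2w\,\prob(\Sigma=j)(1-y)\ge1.4w$, a contradiction. Thus $j=0$.

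Put $q_j=\prob(\Sigma\ge j)$. By \eqref{eq:slow},
\[
q_1'\le2yq_1+q_1^2+2q_2,\qquad q_j'\le2q_jq_{j-1}+2q_{j+1}.
\]
Suppose that $q_j\le\exp\{-u^j\}$ for all $j\ge1$, where $u$ is large, and let $\kappa=1/(2L)$. Then $q_1'\le(1/2+o(1))e^{-u}\le e^{-(u+\kappa)}$. For $2\le j\le L$ we have $j\kappa\le1/2$, so
\[
q_j'\le4\exp\{-u^j-u^{j-1}\}\le\exp\{-(u+\kappa)^j\}.
\]
The supposition holds at some time, since the law tends to the point mass at $0$. From then on $u$ gains $\kappa$ in every cycle. A cycle occupies a fixed number of levels, so the bound on $q_D$ follows.
\end{proof}

The second amplifier waits while its input is $0$ and then commits. Given an output $O$ and an integer $M\ge5$, append to the message a coordinate $\Lambda\in\{-M,\dots,M\}$, equal to $0$ at the leaves. At \emph{every} level, let $a$ be the average of $\Lambda$ over all $k$ children, let $[a]$ be $a$ rounded towards zero, and read $O$ from the first child. The new value is
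\begin{equation}\label{eq:fast}
\Lambda'=\begin{cases}[a]+O,&|a|<2,\\ [a]+\operatorname{sgn}(a),&|a|\ge2,\end{cases}
\end{equation}
clipped to $[-M,M]$. The registers are not affected. Put $\gamma=k(1-2/M)>1$.

\begin{lemma}\label{lem:fast}
There is $\eps_0=\eps_0(k,M)>0$ with the following property. Suppose that $\prob(O=-1)\le\eps_0$ at all levels.
\begin{enumerate}
\item[(i)] If $\prob(O=1)\to1$, then $\prob(\Lambda\le0)\le\exp\{-\Omega(\gamma^\tau)\}$ at level $\tau$.
\item[(ii)] If $\prob(O=-1)\le\exp\{-\Omega(\tau^D)\}$, then $\prob(\Lambda<0)\le\exp\{-\Omega(\tau^D)\}$.
\end{enumerate}
The same holds with all signs of $O$ and $\Lambda$ reversed.
\end{lemma}

\begin{proof}
Say that $N\in\{0,\dots,2M\}$ has \emph{rate} $\beta$ if $\prob(N\ge j)\le e^{-\beta j}$ for all $j$. By a union bound, the sum of $k$ independent copies of $N$ is then at least $x$ with probability at most $He^{-\beta x}$, where $H=(2M+1)^k$. Put $\beta_*=\log H/(\gamma-1)$. Choose $\beta_0\ge2\log(2H)$ with $2k^Me^{-\beta_0}\le e^{-2M(\beta_*+1)}$, and let $\eps_0=e^{-M\beta_0}/2$.

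Suppose that $\Lambda'\le-j<0$ and $O\ne-1$. Then either $j=1$ and $a\le-1$, or $a\le-\max(2,j-1)$. In both cases $-ka\ge j+1$. So if $\max(-\Lambda,0)$ has rate $\beta\ge\beta_0$, then
\[
\prob(\Lambda'\le-j)\le\tfrac12e^{-\beta(j+1/2)}+\prob(O=-1).
\]
Therefore $\max(-\Lambda',0)$ has rate
\[
\min\Big\{\Big(1+\frac1{2M}\Big)\beta,\ \frac1M\log\frac1{2\prob(O=-1)}\Big\}\ \ge\ \beta_0 .
\]
Iterating gives (ii), because geometric growth outpaces $\tau^D$. It also shows that $\prob(\Lambda<0)\le e^{-\beta_0}$ at all levels.

Now assume $\prob(O=1)\to1$. If all children have $\Lambda\ge j\ge0$ and $O=1$, then $\Lambda'\ge\min(j+1,M)$. A union bound over a subtree of depth $M$ shows that, at a sufficiently high level,
\begin{equation}\label{eq:basin}
\prob(\Lambda\ne M)\le2k^Me^{-\beta_0}.
\end{equation}
At that level $M-\Lambda$ has rate $\beta_*+1$.

If $a\ge2$ then $\Lambda'\ge a$. If $a<2$ then $\Lambda'\ge a-2$ and $M-a>M-2$. Whatever the value of $O$, it follows that $\gamma(M-\Lambda')\le k(M-a)$. So a rate $\beta$ for $M-\Lambda$ gives the rate $\gamma\beta-\log H=\beta_*+\gamma(\beta-\beta_*)$ for $M-\Lambda'$. Hence $i$ levels above one at which \eqref{eq:basin} holds, we have $\prob(\Lambda\le0)\le\exp\{-\gamma^i\}$. This proves (i). Finally, \eqref{eq:fast} is symmetric under a change of sign.
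\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

Let $m_1=m_1(|\cX|)$ bound the alphabet that Lemma \ref{lem:compile} gives for the program of Lemma \ref{lem:track}, with two spare lines. Adding $\Sigma$ brings the alphabet to at most $2Dm_1$ letters, and adding $\Lambda$ brings it to at most $3Mm_1$. Set $m_0=36m_1$. The root will read only its first child.

(a) Track $2\psi_j-1$, where $(\psi_j)$ is a consistent test. Apply Lemma \ref{lem:slow} with $G=\ind(O=1)$ and $D=\lfloor m/(2m_1)\rfloor>m/m_0$. The root outputs $\ind(\Sigma\ge D)$.

(b) The sets $\cU_s=\{p\in\Delta:\operatorname{dist}(p,\Theta_s)<\operatorname{dist}(p,\Theta_{1-s})\}$ are open and disjoint. Contact points lie in neither, and all other points of $\Theta_s$ lie in $\cU_s$. Write $\cU_s$ as the intersection of $\Delta$ with a countable union of open balls, with centers $c_{s,i}$ and radii $\varrho_{s,i}$.

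Fix a rational $0<\eps\le\eps_0/3$, and let $\hat p$ be the empirical distribution of $n_j=\lceil j^4/\eps\rceil$ signals. Call $s$ \emph{certified} if $\|\hat p-c_{s,i}\|<\varrho_{s,i}-1/j$ for some $i\le j$. Let $\varphi_j=2s-1$ if $s$ alone is certified, and $\varphi_j=0$ otherwise. By Chebyshev's inequality, $\|\hat p-p\|\ge1/j$ has probability at most $\eps/j^2$. So $s$ is certified with probability at most $\eps/j^2$ if $p\notin\cU_s$, and with probability tending to $1$ if $p\in\cU_s$. Tracking $(\varphi_j)$ with tolerance $\eps$ gives an output with
\begin{equation}\label{eq:cautious}
\begin{aligned}
&\prob_p(O=2s-1)\to1&&\text{if }p\in\cU_s,\\
&\prob_p(O=2s-1)\le\eps_0\ \text{ at all times}&&\text{if }p\notin\cU_s,\\
&\prob_p(O=0)\to1&&\text{if }p\notin\cU_0\cup\cU_1 .
\end{aligned}
\end{equation}
Apply Lemma \ref{lem:fast}(i) with $M=\lfloor m/(3m_1)\rfloor$, and let the root output $\ind(\Lambda>0)$. The bound follows because $\log_k\gamma>1-6/M>1-m_0/m$.

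(c) Take an integer $D'>D$, $D'\ge1$, and take $M$ with $\log_k\gamma>\rho$. Run the program of part (a) with parameter $D'$, alongside a program whose output $O$ satisfies \eqref{eq:cautious}. Drive a second amplifier $\widetilde\Sigma$, also with parameter $D'$, by the bit $\ind(O\ne0)$. Drive $\Lambda$ by $O\cdot\ind(\widetilde\Sigma\ge D')$. The root outputs $\ind(\Lambda>0)$ if $\Lambda\ne0$, and follows part (a) otherwise.

Away from contact points, Lemma \ref{lem:fast}(i) applies as before. At a contact point, Lemma \ref{lem:slow} shows that the input of $\Lambda$ is nonzero with probability at most $\exp\{-\Omega(\tau^{D'})\}$. By Lemma \ref{lem:fast}(ii) a bound of this form also holds for $\prob(\Lambda\ne0)$. It holds for the error of part (a) as well, which completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:track}}\label{sec:track}

We first compute the statistics with an automaton that follows an infinite script. We then show how a noisy clock can drive the script with summable errors, and finally we build the clock. Let $B$ be a register holding a fair bit.

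\medskip\noindent\textbf{Step 1: The script.}
We use pattern matching, in the spirit of \cite{Cover,HiC}. Consider a state $W=(U,Y,O)\in\{0,1\}\times\{-1,0,1\}^2$, initially $(0,0,0)$, and the finitely many instructions
\[
U\leftarrow1,\qquad U\leftarrow U\,\ind(X=x),\qquad U\leftarrow UB,\qquad
(Y\leftarrow y\text{ if }U=1),\qquad O\leftarrow Y .
\]
Let $\delta$ be a power of $1/2$ with $2\delta\le\eps2^{-j}/4$. For a word $w\in\cX^{n_j}$, the first three kinds of instruction can produce a fresh bit $U$ with mean $\delta\,\prob_p(w)$. If $U=1$, we say that $w$ \emph{fires} and set $Y\leftarrow\varphi_j(w)$. \emph{Epoch} $j$ makes $\delta^{-2}$ passes through all words and ends with $O\leftarrow Y$.

In a pass, or part of one, nothing fires with probability at least $1-\delta$. So $w$ is the last word to fire with probability at least
\[
\delta\,\prob_p(w)\sum_{i=1}^{\delta^{-2}}(1-\delta)^i\ \ge\ (1-2\delta)\,\prob_p(w).
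\]
Whatever the starting law, epoch $j$ therefore leaves $O$ within total variation distance $\eps2^{-j}/4$ of $\varphi_j$.

Take a second register $W'$ with the same range, and split each instruction $W\leftarrow\phi(W,X,B)$ into the two \emph{moves} $W'\leftarrow\phi(W,X,B)$ and $W\leftarrow W'$. No move reads its own target, so repeating a move has no further effect on the laws. Let $\cI$ be the finite set of moves. The \emph{script} $\iota_1,\iota_2,\dots$ lists the moves of all epochs in order.

\medskip\noindent\textbf{Step 2: Gates.}
Number the cycles $r_0,r_0+1,\dots$, where $r_0\ge2$ and $6|\cI|e^{-r_0/5}\le\eps/8$. A \emph{schedule} is a sequence $(a_r)_{r\ge r_0}$ made of finite runs of the symbols $*,\iota_1,*,\iota_2,\dots$, in which every run $[r,r')$ has $r'\ge9r$. Suppose for now that we have a \emph{clock}: a register $A$ with $\prob(A\ne a_r)\le1/8$ in cycle $r$, for some schedule.

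Give each move $\iota$ a binary register $Z_\iota$, its \emph{gate}, with initial mean $2^{-r_0}$. A cycle first goes through all moves. It gives the target of $\iota$ its new value if $Z_\iota=1$, and a sample of its old law otherwise. The cycle then updates the clock, and finally executes, for each $\iota$,
\[
Z_\iota\leftarrow\operatorname{Majority}\big(Z_\iota,\ Z_\iota,\ \ind(A=\iota)\oplus BBB\big).
\]
Let $z$ be the mean of $Z_\iota$ and $u$ the mean of the third argument. The odds $z/(1-z)$ are multiplied by
\[
\frac{z+2u(1-z)}{2(1-u)z+(1-z)},
\]
which lies between $2u$ and $1/(2-2u)$. We have $u\in[3/4,7/8]$ if $a_r=\iota$, and $u\in[1/8,1/4]$ otherwise. Let $\ell_r$ be the log-odds at the start of cycle $r$. It goes up in the first case and down in the second, by an amount in
\begin{equation}\label{eq:steps}
[\log(3/2),\log4]\subset(0.4,\,1.4).
\end{equation}
In particular $|\ell_r|\le1.4r$. For a run $[r,r')$ we have $0.4(r'-r)-1.4r\ge r'/5$. So at the end of the run, the announced gate, if any, has $\ell_{r'}\ge r'/5$, and the others have $\ell_{r'}\le-r'/5$. The inequality $\ell_r\le-r/5$ also holds initially, and it persists until the gate is announced.

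Let \emph{phase} $i$ consist of the run of $\iota_i$ and the following run of $*$. Phase $0$ is the initial run. In phase $i$, all gates except that of $\iota_i$ have $z\le e^{-r/5}$. For $i\ge1$, in at least one cycle the gate of $\iota_i$ has $z\ge1-e^{-r/5}$. Define the \emph{ideal} evolution by rounding these values to $0$ and $1$ respectively. Ideally, throughout phase $i$ the law of the target of $\iota_i$ is a mixture of its laws before and after the move, and at the end of the phase the move has been performed exactly.

Measure the distance between two evolutions by the larger of the total variation distances for $W$ and $W'$. A gated move does not increase this distance. So if the true and ideal evolutions start from the same laws at the beginning of a phase, in cycle $r$, their distance never exceeds
\begin{equation}\label{eq:leak}
|\cI|\sum_{r'\ge r}e^{-r'/5}\le6|\cI|e^{-r/5}.
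\end{equation}
Start the comparison at the beginning of epoch $j$. After that epoch, the ideal law of $O$ is always a mixture of the laws left by epochs $j,j+1,\dots$. Letting $j\to\infty$ gives (T1). Starting the comparison at $r_0$ gives
\begin{equation}\label{eq:T2}
\prob_p(O=y)\le\eps/4+\sup_j\prob_p(\varphi_j=y),\qquad y=\pm1,
\end{equation}
which implies (T2).

\medskip\noindent\textbf{Step 3: The clock.}
We use the usual symbolic coding of an interval map. Choose disjoint closed intervals $J_a\subset[1/4,3/4]$ of positive length, one for each $a\in\cI\cup\{*\}$. Let $V$ be a binary register with mean $v$, let $\bar V$ be the average of $N$ samples, and let $a(\bar V)$ index the nearest interval. In each cycle execute
\[
A\leftarrow a(\bar V),\qquad V\leftarrow\ind\big(\bar V>\text{midpoint of }J_{a(\bar V)}\big).
\]
This replaces $v$ by $Q(v)$ for a polynomial $Q$. By Chebyshev's inequality we can fix $N$, depending only on $|\cI|$, with two properties. First, $\prob(A\ne a)\le1/8$ whenever $v\in J_a$. Second, $Q<1/4$ at the left end of each $J_a$ and $Q>3/4$ at its right end.

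Each $Q(J_a)$ then contains all the intervals. Given a schedule, the sets
\[
\{v:\ Q^i(v)\in J_{a_{r_0+i}}\text{ for }0\le i\le l\},\qquad l\ge0,
\]
are therefore nonempty, compact and nested. Any common point, used as the initial mean of $V$, gives a clock. The statistics and the tolerance enter only through this mean and the initial means of the gates. \qed

\section{Slow decay of the error probability at contact points}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose that a rule vector on $m$ letters, randomized or not, learns $(\Theta_0,\Theta_1)$, and let $p$ be a contact point. There is $C<\infty$, depending on the rule vector and on $p$, such that for all large $t$,
\[
\pe(p,t)\ge\exp\big\{-C(\log n)^m\big\}.
\]
\end{theorem}

With Theorem \ref{thm:main}(a), this places the best power of $\log n$ between $m/m_0$ and $m$ for all $m\ge m_0$. That is the meaning of \eqref{eq:intro}.

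\begin{remark}
Let the rules depend on the level and on $t$. For a centrally testable pair, track $2\psi_j-1$, set $\Lambda=MO$ at level $\lfloor\sqrt t\rfloor$, and use \eqref{eq:fast} from there on. For large $t$, condition \eqref{eq:basin} or its mirror image holds at that level. The end of the proof of Lemma \ref{lem:fast} bounds the error by $\exp\{-\gamma^{t-1-\sqrt t}\}$. So the bound of Theorem \ref{thm:main}(b) is attained at contact points too.
\end{remark}

The theorem rests on a dichotomy for individual letters.

\begin{lemma}\label{lem:gap}
For every rule vector there is an integer $R\ge1$ with the following property. Fix $p\in\Delta$ and $0\le e<R$, and let $\nu_u^p$ be the law of the message at level $e+(u+1)R$. There is $C<\infty$ such that every letter $\mu$ satisfies at least one of the following:
\begin{enumerate}
\item[(i)] $\nu^p_u(\mu)\ge\exp\{-Cu^m\}$ for all $u\ge1$;
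\item[(ii)] $\nu_u^{p'}(\mu)\to0$ for all $p'$ in some neighborhood of $p$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Say $p\in\Theta_0$, and consider the depths with $t-1\equiv e\pmod R$. Choose $p'\in\Theta_1$ in all of the finitely many neighborhoods given by (ii). Under $p'$ the root outputs $1$ with probability tending to one. So there is a tuple in $\cM^k$ on which $h$ outputs $1$ with positive probability and none of whose letters satisfies (ii). By (i), this tuple has probability at least $\exp\{-kCt^m\}$ under $p$. There are finitely many residues $e$, so the theorem follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}

A \emph{derivation} of $\mu$ of depth $j$ is a labeling of the $k$-ary tree of depth $j$ by letters, with $\mu$ at the top, in which each non-leaf label has positive probability under $f$ given the labels of its children. Derivations refine the paths in the dependence graph of \cite{KM}. For $v\in\{0,1,2\}^\cM$, the \emph{weight} of a derivation is the sum of $v$ over its leaves. Let $(Tv)(\mu)$ be the least weight of a depth-one derivation of $\mu$, capped at $2$, and equal to $2$ if there is none. Then $(T^jv)(\mu)$ is the same quantity for depth $j$.

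Since $T$ maps a finite set to itself, some power is idempotent: $T^{2R}=T^R$. Passing to idempotents is a standard device for min-plus automata \cite{Simon}. Here it gives:
\begin{quote}
$(\star)$ If $\mu$ has a derivation of depth $jR$ and weight $0$ (respectively, at most $1$) for some $j\ge1$, then it has one for every $j\ge1$.
\end{quote}
Apply $(\star)$ with $v$ vanishing exactly on the support at level $e$. It shows that all the laws $\nu_i^p$, $i\ge0$, have the same support $\cA$. This set does not depend on $p\in\Delta$.

Put $K=k^R$. Say that $\alpha\in\cA^K$ \emph{yields} $\mu$ if it is the list of leaves of a depth-$R$ derivation of $\mu$. In that case $\mu\in\cA$. Define the costs $c_i(\mu)=-\log\nu_i^p(\mu)$ on $\cA$. The probability $\nu^p_{i+1}(\mu)$ is a sum, with fixed positive coefficients, of the probabilities of the tuples that yield $\mu$. Hence, for a constant $C_0$,
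\begin{equation}\label{eq:minplus}
\Big|\,c_{i+1}(\mu)-\min_{\alpha\text{ yields }\mu}\ \sum_{l=1}^Kc_i(\alpha_l)\Big|\le C_0 .
\end{equation}
Fix $u\ge1$ and put $b(\mu)=\max_{0\le i\le u}c_i(\mu)$.

\medskip\noindent\textbf{Claim 1:} For $1\le i\le u$, we have $c_i(\mu)\le K\big(c_u(\mu)+C_0u\big)+C_0$.

\smallskip
Expand $\mu$ by minimizing tuples in \eqref{eq:minplus}, from index $u$ down to index $i-1$. Costs are nonnegative, so each letter in a tuple costs at most $C_0$ more than the letter it yields. We obtain a derivation all of whose leaves have $c_{i-1}\le c_u(\mu)+C_0u$. By $(\star)$ there is such a derivation of depth $R$, and \eqref{eq:minplus} gives the claim.

\medskip
Call $\mu$ \emph{common} if $\nu_u^p(\mu)\ge1/(mK^2)$. At least one letter is common. By Claim 1 there is $C_1\ge K+C_0+\max_\cA c_0$, independent of $u$, such that common letters have $b(\mu)\le C_1u$. At most $m-1$ letters have a larger value. So one of the intervals $((C_1u)^j,(C_1u)^{j+1}]$, $1\le j\le m$, contains no value of $b$. With $\beta=(C_1u)^j$ for this $j$, the set $\cA$ splits into
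\[
\cC=\{\mu:b(\mu)\le\beta\}\qquad\text{and}\qquad\cE=\{\mu:b(\mu)>C_1u\beta\}.
\]

\noindent\textbf{Claim 2:} A tuple that yields a letter of $\cE$ has at least two entries in $\cE$.

\smallskip
If a tuple from $\cC$ yields $\mu$, then $b(\mu)\le\max\{c_0(\mu),K\beta+C_0\}\le C_1\beta$, so $\mu\in\cC$. Now suppose that $\mu$ is yielded by a tuple with one entry in $\cE$. Use $(\star)$ with weights $0$ on $\cC$, $1$ on $\cE$, and $2$ outside $\cA$. For each $1\le i\le u$ we get a derivation of $\mu$ of depth $iR$, with leaves in $\cA$ and at most one leaf in $\cE$.

Follow the path from that leaf (or any leaf, if there is none) to the top, $R$ levels at a time. At each stage the $K-1$ letters off the path are derived from $\cC$ alone, so they lie in $\cC$. By \eqref{eq:minplus},
\[
c_i(\mu)\le\max_\cA c_0+i(K\beta+C_0)\le C_1u\beta .
\]
This also holds for $i=0$, so $\mu\notin\cE$. The claim is proved.

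\medskip
Claim 2 is a statement about $f$ and the set $\cE$. For every $p'\in\Delta$ and every $i\ge0$ it gives
\[
\nu_{i+1}^{p'}(\cE)\le\tfrac12K^2\,\nu_i^{p'}(\cE)^2 .
\]
No letter of $\cE$ is common, so $\nu_u^{p'}(\cE)<K^{-2}$ at $p'=p$. By continuity this holds in a neighborhood of $p$, and there $\nu_i^{p'}(\cE)\to0$. Thus all letters of $\cE$ satisfy (ii), as do the letters outside $\cA$.

A letter that fails (ii) therefore lies in $\cC$ for every choice of $u$. It has $c_u(\mu)\le(C_1u)^m$ for all $u\ge1$, which is (i). \qed

\section{Deterministic rules}\label{sec:det}

The clock of Section \ref{sec:track} needs a coin with an exactly specified real bias. A deterministic rule vector is a finite object and has no such resource. Call $(\varphi_j)$ \emph{computable} if an algorithm produces $n_j$ and the table of $\varphi_j$ from $j$.

\begin{theorem}\label{thm:det}
Fix $k\ge2$.
\begin{enumerate}
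\item[(a)] A pair is learned by a rule vector with $f,g,h$ all deterministic if and only if it has a computable consistent test. In that case, for each $D$, some deterministic rule vector has $\pe(p,t)\le\exp\{-(\log n)^D\}$.
\item[(b)] Suppose that $\Theta_s\subset\cU_s$, where $\cU_0,\cU_1$ are disjoint and each is the intersection of $\Delta$ with the union of a computable sequence of open balls with rational centers and radii. Then for each $\rho<1$, some deterministic rule vector has $\pe(p,t)\le\exp\{-n^\rho\}$.
\end{enumerate}
The bounds hold for every $p\in\Theta_0\cup\Theta_1$ and all large $t$. The alphabet depends on the hypotheses.
\end{theorem}

For example, for each $\rho<1$, one deterministic rule vector attains the bound in (b) for binary symmetric signals at all noise levels in $(0,1/2)$ simultaneously.

\begin{corollary}\label{cor:det}
Let $\cX=\{0,1\}$ and fix $k\ge2$.
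\begin{enumerate}
\item[(a)] For $\theta\in(0,1)$, a deterministic rule vector can learn $\{p(1)<\theta\}$ against $\{p(1)>\theta\}$ if and only if $\theta$ is the limit of a computable sequence of rationals. Such a limit need not be a computable number.
\item[(b)] It is undecidable whether a given deterministic rule vector learns $p(1)=1/3$ against $p(1)=2/3$.
\end{enumerate}
\end{corollary}

Both statements follow from a deterministic version of Lemma \ref{lem:track}.

\begin{lemma}\label{lem:det}
From an algorithm for $(\varphi_j)$ and a rational $\eps>0$, one can compute a program that tracks $(\varphi_j)$ with tolerance $\eps$ and in which all registers except $X$ start at point masses.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:det}]
A deterministic rule vector is itself a computable test. For the other direction and for (b), repeat parts (a) and (b) of Section \ref{sec:mainproof} with Lemma \ref{lem:det}, taking the parameter of the amplifier large enough. The statistics used there are computable, and the amplifiers use no randomness.
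\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:det}]
(a) If $\theta_j\to\theta$ is a computable sequence, compare the mean of $j$ signals with $\theta_j$. Conversely, if a deterministic rule vector learns the pair, integrate $\prob_p(\sigma_\rt=0)$ over $p(1)\in(0,1)$. This gives a computable sequence of rationals, which tends to $\theta$ by dominated convergence.

(b) Given a Turing machine, let $\varphi_j$ be the majority of $2j+1$ signals, coded as $\pm1$, if the machine halts within $j$ steps. Let $\varphi_j=-1$ otherwise. Track $(\varphi_j)$, and let the root output $\ind(O=1)$. By (T1), this rule vector learns exactly when the machine halts.
\end{proof}

\subsection{Proof of Lemma \ref{lem:det}}

We keep the script and gates of Section \ref{sec:track} and replace the clock. At first we allow a fair bit $B$ and dyadic initial laws. To remove them later, we need some robustness. An \emph{$\omega$-perturbed execution} is one in which the laws of all registers except $X$ and $B$ may be altered, in total variation, by $\omega$ at the start and by $\omega8^{-j}$ at the end of cycle $r_0+j$.

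\medskip\noindent\textbf{Step 1: A two-counter machine for the schedule.}
Register machines, whose steps increment a register or test it for zero and decrement it if positive, can perform any computation \cite{Minsky}. The script is computable. So there is such a machine, started with all registers at zero, whose control states carry labels and which runs forever through the labels $*,\iota_1,*,\iota_2,\dots$, each repeated finitely often.

Following Minsky, encode its registers as the exponents of distinct primes in an integer $x$. Let $d$ be the product of these primes. A step is determined by the control state and $x\bmod d$, and it multiplies $x$ by one of the primes, by its inverse, or by $1$. We also multiply $x$ by a fixed prime $P\ge32d$ at every step, and start from a power $x_0\ge r_0$ of $P$. Step $i$ then has the form $x_{i+1}=x_ib/a$, where $a\mid x_i$ and $32a\le b\le Pd$.

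Perform this step with two counters $(c_1,c_2)$, in two \emph{sweeps}, with one transition per cycle. The first sweep goes from $(x_i,0)$ to $(0,x_i)$, one unit at a time, and records $x_i\bmod d$ in the finite control. The second goes to $(x_{i+1},0)$. It increments $c_1$ at every transition, and decrements $c_2$ in the last $a$ transitions of each block of $b$. The end of each sweep is detected by a zero test.

Step $i$ starts no later than cycle $r_0+2\sum_{l\le i}x_l\le4x_i$ and lasts at least $32x_i$ cycles. Labeling each transition by its step therefore gives a schedule. We will also use that each counter is zero at the start of every second sweep, and that
\begin{equation}\label{eq:sweep}
\sum_{\text{cycles of one sweep}}\big(2^{-c_1}+2^{-c_2}\big)\le4Pd .
\end{equation}
This holds because a counter takes each value at most $Pd$ times in a sweep.

\medskip\noindent\textbf{Step 2: Running the machine on laws.}
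Represent the control state $q$ by a register $S$, and the counters by binary registers $C_1,C_2$ with means $z_1,z_2$. Let $\zeta$ be a small power of $1/2$. We will maintain
\begin{equation}\label{eq:inv}
\eta:=\prob(S\ne q)\le3\zeta^2,\qquad z_i=\zeta\,2^{-c_i}e^{\xi_i}\ \text{ with }|\xi_i|\le1/10 .
\end{equation}
The prescribed initial laws have $\eta=\xi_1=\xi_2=0$. In this step, implied constants depend only on $Pd$.

Read the control state as the majority of three samples of $S$, as in \cite{vN}. The error probability is at most $3\eta^2$. Read counter $i$ as zero if the mean of $N$ samples of $C_i$ exceeds $3\zeta/4$. By the Chernoff bound, the error probability is at most $\exp\{-N\,\mathrm{KL}(3\zeta/4\,\|\,z_i)\}$, where $\mathrm{KL}$ is the binary relative entropy. Under \eqref{eq:inv}, $z_i$ lies in $[0.9\zeta,1.11\zeta]$ if $c_i=0$, and in $(0,0.56\zeta]$ otherwise. On these two intervals $\mathrm{KL}(3\zeta/4\,\|\,z)/\log(1/z)$ is positive and continuous, with limit $3\zeta/4$ at $0$. So we can fix $N$ such that the error probability is at most $z_i^2$. All readings are then correct except with probability at most
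\[
\eta^+=3\eta^2+z_1^2+z_2^2 .
\]

Update the three registers simultaneously, using scratch copies, according to the transition that the readings prescribe. The register $S$ receives the new state. For $C_i$, let $E,E'$ be fresh bits. They are products of coins with mean $\zeta$ if counter $i$ was read as zero, and samples of $C_i$ otherwise. The new $C_i$ is $EB$ for an increment, $E$ for no change, and $E\vee E'$ for a decrement. Finally, $A$ receives the label stored in $S$.

Let $y_i$ be the mean of $E$ under a correct reading. Thus $y_i=\zeta$ if $c_i=0$, and $y_i=z_i$ otherwise. Consider separately the cases where all readings are right, where counter $i$ is read correctly but another reading is wrong, and where counter $i$ is misread. Before perturbation we get
\[
\big|z_i'-2^{c_i-c_i'}y_i\big|\le y_i^2+2y_i\eta^++z_i^2 .
\]
In cycle $r_0+j$ we have $c_i\le x_0+j$. Including the perturbation, it follows that
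\begin{align}
\eta'&\le\eta^++\omega8^{-j},\label{eq:eta}\\
|\xi_i'|&\le|\xi_i|\,\ind(c_i\ne0)+O(y_i+\eta^+)+O\big(\omega4^{-j}2^{x_0}/\zeta\big).\label{eq:xi}
\end{align}
The indicator is what makes the simulation last forever: each visit to zero erases the error accumulated in a counter.

Assume that \eqref{eq:inv} has held so far. Since $\eta^+\le27\zeta^4+2.5\zeta^2$, inequality \eqref{eq:eta} preserves the bound on $\eta$ if $\zeta$ and $\omega/\zeta^2$ are small. Now sum over the cycles since counter $i$ was last zero, or since the start if it has not been. They lie within two sweeps, so \eqref{eq:sweep} gives $\sum y_i=O(\zeta)$ and $\sum(z_1^2+z_2^2)=O(\zeta^2)$. Combining $\eta^+\le\eta/2+z_1^2+z_2^2$ with \eqref{eq:eta} gives $\sum\eta^+=O(\zeta^2+\omega)$. By \eqref{eq:xi},
\[
|\xi_i'|=O\big(\zeta+\omega2^{x_0}/\zeta\big).
\]
Choosing first $\zeta$ and then $\omega$ small closes the induction, and makes $A$ a clock in every $\omega$-perturbed execution.

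The gates tolerate the perturbations as well. Since $|\ell_r|\le1.4r$ and $e^{1.4}<8$, a perturbation changes the log-odds by $O(\omega e^{1.4r_0})$. For small $\omega$ this fits within the slack in \eqref{eq:steps}. Perturbations of $W$ and $W'$ add to \eqref{eq:leak} a term that is at most $3\omega$ and tends to $0$ with $r$. So every $\omega$-perturbed execution satisfies (T1), and satisfies \eqref{eq:T2} with $\eps/2$ in place of $\eps/4$.

\medskip\noindent\textbf{Step 3: Removing the coins.}
Parities of many signals are nearly fair. How many are needed depends on $p$, so the program must decide for itself when to start.

Initialize $B\leftarrow\ind(X=x^*)$ and $F\leftarrow\ind(X=x^*)$, where $F\in\{0,1,\bot\}$. At the end of each cycle set $B\leftarrow B\oplus B$. Also set $F$ to the common value of two samples of $F$ if they agree, and to $\bot$ otherwise. After $j$ cycles,
\[
\phi_j:=\prob(F\ne\bot)=p(x^*)^{2^j}+(1-p(x^*))^{2^j},\qquad|\prob(B=1)-1/2|\le\phi_j .
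\]
The sequence $\phi_j$ decreases from $1$ to $0$, and $\phi_j^2/2\le\phi_{j+1}\le\phi_j^2$.

Run three copies $i=1,2,3$ of the program of Step 2, from arbitrary point masses, with this register $B$ as the coin. Fix a small rational $\kappa\le\min(1/100,\eps/2)$. After each cycle of copy $i$, draw $\lceil\kappa^{-3}\rceil$ samples of $F$ for each register of that copy. If the fraction different from $\bot$ exceeds $3i\kappa$, reset the register, using $B$ to generate its dyadic initial law. Then set the overall output, initially $0$, to the median of the three outputs.

Call copy $i$ \emph{good} if no $\phi_j$ lies in $[(3i-1)\kappa,(3i+1)\kappa]$. These three intervals are disjoint. The sequence visits $[2\kappa,10\kappa]$ at most once, because $(10\kappa)^2<2\kappa$. So for every $p$ at least two copies are good.

For a good copy, let $j_*$ be the last index with $\phi_j>3i\kappa$. By Chebyshev's inequality, a reset fails with probability at most $\kappa$ when $j\le j_*$, and occurs with probability at most $\phi_j$ when $j>j_*$. Moreover,
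\[
\phi_{j_*}\le\sqrt{18\kappa},\qquad\phi_{j_*+1+l}\le9\kappa\,8^{-l}\quad(l\ge0).
\]
The laws produced by a cycle of Step 2, or by a reinitialization, are fixed polynomials in the input laws, and so are Lipschitz in the law of $B$. Hence after the reset at index $j_*$ the copy is within $O(\sqrt\kappa)$ of its prescribed initial laws. Its later cycles deviate from exact ones by $O(\kappa8^{-l})$. The constants depend only on the program of Step 2. For small $\kappa$ this is an $\omega$-perturbed execution. Up to index $j_*$, the output of the copy is $0$ with probability at least $1-\kappa$ whenever it is read.

The median equals $y$ if two good copies output $y$, which gives (T1). It equals $y=\pm1$ only if one of two fixed good copies does, which gives (T2). Every constant above was chosen through explicit inequalities, so the program is computable from the given data. \qed

\subsection{Discussion of the restrictions}

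Our bounds are pointwise in $p$. If the closures of the hypotheses meet, this cannot be avoided even on a star, because for each $n$ the acceptance probability is a polynomial in $p$. By Theorem \ref{thm:det}(a), randomization at the leaves cannot be dropped from Theorem \ref{thm:main} for pairs with no computable test. Finally, Theorem \ref{thm:lower} uses that one rule vector serves all depths. It does not apply if a new node-oblivious rule may be designed for each $t$.

\end{document}
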